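\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[scale=0.72,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title[Variance comparison with regular trees]{Variance comparison with regular trees\\ for Gaussian networks and directed polymers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove comparison inequalities of Slepian type for fluctuations. Let $Y$ be the vector of path energies in a finite directed acyclic graph with independent Gaussian weights. Let $X$ be a Gaussian branching random walk on a regular tree, with the same number of paths and the same variance on every path. Suppose that, at equal remaining variance, each vertex of the graph has at least as many continuations as the tree. Then, at every temperature, the free energy of $Y$ has at least the variance of the free energy of $X$, and the two maxima are ordered in the dispersive order. In particular, in an i.i.d.\ Gaussian environment, the directed polymer on $\bbZ^d$ fluctuates at least as much as the polymer on the $2d$-ary tree, for every dimension, length and temperature. We also show that, among standard Gaussian energies with nonnegative correlations, independent ones minimize the variance of the free energy at every positive temperature. If $X$ is not homogeneous, an entrywise ordering of nonnegative covariances does not suffice.
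\end{abstract}

\maketitle

\section{Introduction}

Consider two centered Gaussian vectors $X$ and $Y$ in $\bbR^N$, with covariances $\sigma^X_{i,j}$ and $\sigma^Y_{i,j}$.

\begin{assump}\label{assump}
There is $T>0$ such that $\sigma^X_{i,i}=\sigma^Y_{i,i}=T$ for all $i$.
\end{assump}

The free energy at inverse temperature $\beta$ and its zero-temperature limit are
\[
Q_\beta(x)=\frac1\beta\log\sum_{i=1}^N e^{\beta x_i},\qquad Q_\infty(x)=M_N(x)=\max_i x_i .
\]
Huang \cite{Huang} asked the following question for $\beta=\infty$.

\begin{problem}\label{problem}
Under Assumption \ref{assump}, which pairs satisfy $\Var Q_\beta(Y)\ge\Var Q_\beta(X)$?
\end{problem}

The corresponding question about the size of the maximum has a classical answer.

\begin{theorem}[\cite{Slepian}]
Under Assumption \ref{assump}, if $\sigma^Y_{i,j}\ge\sigma^X_{i,j}$ for all $i,j$, then $P(M_N(Y)\le y)\ge P(M_N(X)\le y)$ for all $y$.
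\end{theorem}

Huang proved the variance comparison when $X$ is i.i.d.\ and $Y$ has a single positively correlated pair. He conjectured a covariance inequality that would give it whenever $\sigma^Y_{i,j}\ge\sigma^X_{i,j}\ge0$, and he proposed using such comparisons to bound the fluctuations of directed polymers. The entrywise condition alone turns out to be insufficient.

\begin{remark}\label{rmk:counter}
Let $G_0,G_1,\dots$ be i.i.d.\ standard normal. Put $X_1=G_1$ and $X_i=\sqrt{0.9}\,G_0+\sqrt{0.1}\,G_i$ for $i\ge2$, and let $Y=(G_1,G_0,\dots,G_0)$. Then $\sigma^Y_{i,j}\ge\sigma^X_{i,j}\ge0$ and $\Var M_N(Y)=1-1/\pi$. Gaussian integration by parts gives
\[
\Var M_N(X)\ge\Cov(M_N(X),G_0)^2=0.9\,P(X_1<M_N(X))^2\longrightarrow0.9 .
\]
So the comparison fails for large $N$.
\end{remark}

We show that the comparison does hold for a large class of vectors $Y$, including directed polymers, when $X$ is homogeneous.

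\medskip
\noindent\emph{The vector $X$.} Fix integers $b_1,\dots,b_K\ge1$ and numbers $\delta_1,\dots,\delta_K\ge0$, with $N=\prod b_k$ and $T=\sum\delta_k$. For $i=(i_1,\dots,i_K)$ with $1\le i_k\le b_k$, set
\[
X_i=\sum_{k=1}^K\xi_{i_1\dots i_k},\qquad \xi_{i_1\dots i_k}\sim Normal(0,\delta_k)\ \text{independent}.
\]
We call $X$ a \emph{regular tree field}. It is Derrida's generalized random energy model \cite{Derrida}. I.i.d.\ vectors, positively equicorrelated vectors and branching random walks are examples. The cluster size
\[
n(t)=\#\{j:\sigma^X_{i,j}\ge T-t\},\qquad 0\le t<T,
\]
does not depend on $i$.

\medskip
\noindent\emph{The vector $Y$.} A \emph{network} is a finite directed acyclic graph with a root from which every vertex can be reached. Parallel edges are allowed. A \emph{path} runs from the root to a sink. The vertices carry independent weights $\omega_v\sim Normal(0,s_v)$ with $s_v\ge0$, and the \emph{network field} is $Y_i=\sum_{v\in i}\omega_v$, indexed by the paths $i$.

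Let $N_v$ be the number of ways to continue from $v$ to a sink, with $N_v=1$ at a sink. Under Assumption \ref{assump}, all these continuations collect the same variance after $v$. We call it $t_v$.

\begin{condition}\label{cond}
The network has $N$ paths, and $N_v\ge n(t)$ for every vertex $v$ and every $t\in(t_v,t_v+s_v)$.
\end{condition}

We also allow a \emph{drift} $\mu_i=\sum_{e\in i}\mu_e$. Here the edges carry arbitrary constants $\mu_e\in[-\infty,\infty)$, and at least one $\mu_i$ must be finite. The value $-\infty$ deletes an edge.

For real random variables with quantile functions $q_U$ and $q_V$, write $U\succeq V$ if $q_U-q_V$ is nondecreasing. This is the dispersive order \cite[Section 3.B]{SS}. It passes to weak limits. It implies $\Var U\ge\Var V$, because $\Var U=\frac12\iint(q_U(p)-q_U(p'))^2dp\,dp'$. Throughout, $\zeta$ is an independent Gumbel variable, $P(\zeta\le y)=\exp(-e^{-y})$, and $\zeta/\infty=0$.

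\begin{theorem}\label{thm:main}
Let $X$ be a regular tree field and $Y$ a network field satisfying Assumption \ref{assump} and Condition \ref{cond}. For every drift $\mu$ and every $\beta\in(0,\infty]$,
\begin{equation}\label{eq:disp}
Q_\beta(Y+\mu)+\zeta/\beta\ \succeq\ Q_\beta(X)+\zeta/\beta .
\end{equation}
Consequently,
\begin{equation}\label{eq:var}
\Var Q_\beta(Y+\mu)\ge\Var Q_\beta(X).
\end{equation}
\end{theorem}

The tree is itself a network satisfying Condition \ref{cond}, so the theorem gives the exact minimum over this class. Its first consequence is a comparison of the kind proposed in \cite{Huang}.

\begin{corollary}\label{cor:polymer}
Let $d,K\ge1$ and $H(S)=\sum_{k=1}^K\omega(k,S_k)$, with $\omega(k,x)$ i.i.d.\ standard normal. Let $S$ range over the $K$-step nearest-neighbor paths in $\bbZ^d$ from the origin to a given nonempty set of reachable endpoints. Let $X$ be the regular tree field with $b_k=2d$ and $\delta_k=1$. Then, for all $\beta\in(0,\infty)$,
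\[
\Var\log\sum_S e^{\beta H(S)}\ \ge\ \Var\log\sum_i e^{\beta X_i},
\qquad\text{and}\qquad \max_S H(S)\succeq\max_i X_i .
\]
\end{corollary}

Call $Y$ \emph{ultrametric} if $\sigma^Y_{i,k}\ge\min(\sigma^Y_{i,j},\sigma^Y_{j,k})$ for all $i,j,k$. For such vectors, Slepian's hypothesis is enough.

\begin{corollary}\label{cor:ultra}
Let $X$ be a regular tree field and $\beta\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If $Y$ is ultrametric, Assumption \ref{assump} holds and $\sigma^Y_{i,j}\ge\sigma^X_{i,j}$ for all $i,j$, then $\Var Q_\beta(Y)\ge\Var Q_\beta(X)$.
\item[(b)] $\Var Q_\beta(X)$ is nonincreasing in each branching number $b_k$.
\end{enumerate}
\end{corollary}

Both variance results of \cite{Huang} are contained in the case $K=1$, $\beta=\infty$. The two vectors of Remark \ref{rmk:counter} are ultrametric, so the regularity of $X$ cannot be dropped from (a).

When $X$ is i.i.d., the vector $Y$ need not come from a network.

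\begin{theorem}\label{thm:iid}
Let $X$ be standard normal in $\bbR^N$, and let $Y$ have unit variances and $\sigma^Y_{i,j}\ge0$ for all $i,j$. Then \eqref{eq:disp} and \eqref{eq:var} hold for every $\mu\in\bbR^N$ and every $\beta\in(0,\infty)$.
\end{theorem}

The case $\beta=\infty$ follows by taking the limit.

\medskip
We now relate these results to earlier work. Comparisons between lattice and tree polymers are known for the size of the free energy. They follow from Kahane's inequality \cite{Kahane}, and they were refined by Cook and Derrida \cite{CD} and by Comets and Vargas \cite{CV}. These results do not order variances. Mulgund's extremal theorem for Gaussian maxima \cite{Mulgund} also concerns the stochastic order. For general Gaussian maxima, density bounds and variance lower bounds appear in \cite{CCK,DEZ,Giessing,Vijaykumar}. They are expressed through the mean or the dimension, and they do not identify a minimizer.

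Our proof of Theorem \ref{thm:main} does not interpolate between $X$ and $Y$. On the tree, the Laplace transform of the partition function obeys a one-dimensional recursion, as in Derrida and Spohn \cite{DS}. Comparing the steepness of solutions of such equations by a maximum principle is a classical idea from the theory of the KPP equation; see \cite{Bramson}. On a network the recursion does not close, because different vertices share descendants. We therefore use a steepness inequality for the \emph{joint} Laplace transform of many partition functions, namely \eqref{eq:A2} below. A positive covariance property, \eqref{eq:A1}, gives the cross terms the sign that the maximum principle needs.

We leave open a common extension of Corollary \ref{cor:ultra}(a) and Theorem \ref{thm:iid}.

\begin{problem}
Does Corollary \ref{cor:ultra}(a) remain true when $Y$ is not ultrametric?
\end{problem}

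Section 2 proves Theorem \ref{thm:main} and its corollaries, and Section 3 proves Theorem \ref{thm:iid}. Section 4 discusses consequences for directed polymers.

\section{Variance comparison for networks}

Inequality \eqref{eq:var} follows from \eqref{eq:disp} by subtracting $\Var(\zeta/\beta)$. By taking weak limits, it suffices to prove \eqref{eq:disp} for finite $\beta$ and finite $\mu_e$. The hypotheses are unchanged if all variances are multiplied by $\beta^2$, so we take $\beta=1$. For a positive random variable $Z$,
\begin{equation}\label{eq:gumbel}
P(\log Z+\zeta\le y)=E\exp(-e^{-y}Z).
\end{equation}

We use the following criterion. Let $F,F_0$ be distribution functions with positive continuous densities, and suppose that a strictly increasing function $\chi$ satisfies
\begin{equation}\label{eq:crit}
-\log F\ge\chi(F'/F),\qquad -\log F_0=\chi(F_0'/F_0)\qquad\text{on }\bbR .
\end{equation}
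Then $F'(F^{-1}(p))\le F_0'(F_0^{-1}(p))$ for all $p\in(0,1)$. Hence $F^{-1}-F_0^{-1}$ is nondecreasing, which is the dispersive order.

\medskip
We first find the function $\chi$ that belongs to the tree. Put $\tau_k=\delta_{k+1}+\dots+\delta_K$ and $n_k=b_{k+1}\cdots b_K$, so that $n(t)=n_k$ on $[\tau_k,\tau_{k-1})$. For $1\le k\le K$ and $t\in[\tau_k,\tau_{k-1}]$, fix $i_1,\dots,i_k$ and define
\[
Z_{k,t}=e^{\sqrt{t-\tau_k}\,G}\sum_{i_{k+1},\dots,i_K}\exp\Big(\sum_{l>k}\xi_{i_1\dots i_l}\Big),
\qquad
u(t,y)=-\frac1{n_k}\log E\exp(-e^{-y}Z_{k,t}),
\]
where $G$ is an independent standard normal variable. For $k\ge 2$, the variable $Z_{k-1,\tau_{k-1}}$ is a sum of $b_k$ independent copies of $Z_{k,\tau_{k-1}}$. Hence the definitions of $u$ agree at common endpoints. In the same way,
\begin{equation}\label{eq:tree}
u(0,y)=e^{-y},\qquad P(Q_1(X)+\zeta\le y)=e^{-Nu(T,y)} .
\end{equation}
Let $\eta=-\partial_yu$. A prime never denotes a derivative in $t$.

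\begin{lemma}\label{lem:profile}
For each $t\in[0,T]$, the map $\eta(t,\cdot)$ is a decreasing diffeomorphism from $\bbR$ onto $(0,\infty)$. Define $\psi_t$ by $\psi_t(\eta(t,y))=u(t,y)$. Then $\psi_0(\lambda)=\lambda$, each $\psi_t$ is convex with $\psi_t'>0$, and
\begin{equation}\label{eq:growth}
0<\psi_t(\lambda)\le C(\lambda+\lambda^2)
\end{equation}
with $C$ independent of $t$ and $\lambda$. On each nondegenerate interval $[\tau_k,\tau_{k-1}]$, the function $\psi$ is smooth in $(t,\lambda)$ and satisfies
\begin{equation}\label{eq:psi}
\partial_t\psi_t(\lambda)=\frac{\lambda^2}{2}\Big(n_k+\frac{\psi_t''(\lambda)}{\psi_t'(\lambda)^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Work on one such interval, and put
\[
\Psi=e^{-n_ku},\qquad h=\Psi'/\Psi=n_k\eta,\qquad \theta=-h'/h=-\eta'/\eta .
\]
The function $\Psi$ is positive and solves $\partial_t\Psi=\frac12\Psi''$. Its initial value has bounded derivatives of all orders, so it is smooth on the closed interval.

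Let $W=e^{-y}Z_{k,t}$, and let $\langle\cdot\rangle$ denote expectation under the probability measure with density $e^{-W}/\Psi$. Then $h=\langle W\rangle$ and $h'=-\langle W\rangle+\langle W^2\rangle-\langle W\rangle^2$. The variable $W$ is jointly convex in $y$ and the Gaussian variables, so $\Psi$ is log-concave in $y$ by Pr\'ekopa's theorem \cite{Prekopa}. Therefore
\begin{equation}\label{eq:apriori}
0<h\le e^{-y}EZ_{k,t}\le C_0e^{-y},\qquad 0\le\theta\le1 .
\end{equation}
The heat equation gives
\begin{equation}\label{eq:burgers}
\partial_th=\tfrac12h''+hh',\qquad \partial_t\theta=\tfrac12\theta''+(h-\theta)\theta'-h\theta^2 .
\end{equation}

We claim that $\theta$ is nondecreasing in $y$. At $t=0$ we have $\theta\equiv1$. By induction over the intervals, we may assume the claim at $t=\tau_k$. For $x\le y$ and $\varepsilon>0$, consider
\[
\Gamma(t,x,y)=\theta(t,x)-\theta(t,y)-\varepsilon e^{At}(1+x^2+y^2).
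\]
Suppose that $\Gamma$ is positive somewhere. Then it attains a positive maximum, at a point with $t>\tau_k$ and $x<y$. Write $\kappa=\varepsilon e^{At}$. At that point,
\[
\theta'(x)=2\kappa x,\qquad\theta'(y)=-2\kappa y,\qquad\theta''(x)\le2\kappa,\qquad\theta''(y)\ge-2\kappa .
\]
Also $h(x)\theta(x)^2\ge h(y)\theta(y)^2$, since $h$ is nonincreasing and $\theta(x)>\theta(y)\ge0$. By \eqref{eq:apriori}, $z(h(z)-\theta(z))\le C_0+|z|$ for all real $z$. Hence \eqref{eq:burgers} yields
\[
0\le\partial_t\Gamma\le\kappa\big(2+4C_0+2|x|+2|y|-A(1+x^2+y^2)\big).
\]
This is false for $A>4+4C_0$. Letting $\varepsilon\to0$ proves the claim.

Next, $Z_{k,t}\ge e^V$ for some $V\sim Normal(0,t)$, so $\Psi(t,y)\le P(V\le y/2)+\exp(-e^{-y/2})$. It follows that $u(t,y)\ge cy^2$ for $y\le-y_0$, with $c,y_0>0$ independent of $t$. Jensen's inequality gives $u(t,y)\le C_0$ for $y\ge0$. For $y\le0$, convexity gives
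\[
u(t,y)\le u(t,0)+|y|\,\eta(t,y)\le C_0+\big(y_0+\sqrt{u(t,y)/c}\big)\eta(t,y).
\]
Thus $u\le C(1+\eta^2)$ everywhere, and $\eta\to\infty$ as $y\to-\infty$.

If $\theta$ vanished at some $y$, the claim would make $\eta$ constant on $(-\infty,y]$, which is impossible. Hence $\theta>0$, and $\eta(t,\cdot)$ is the stated diffeomorphism. Differentiating $\psi_t(\eta)=u$ gives $\psi_t'(\eta)=1/\theta$. Since $\eta$ decreases and $\theta$ is nondecreasing, $\psi_t$ is convex. We also have $\psi_t(0+)=0$ and $\psi_t(\lambda)\le C(1+\lambda^2)$, so convexity gives \eqref{eq:growth}.

Finally, the operator $\partial_t-\frac12\partial_y^2-h\partial_y$ sends $\eta$ to $0$ and $u$ to $n_k\eta^2/2$. Applying it to $u=\psi_t(\eta)$ and using $\eta'=-\eta/\psi_t'(\eta)$ gives \eqref{eq:psi}.
\end{proof}

We now turn to dependent partition functions. Consider a list $(Z_1,\dots,Z_r)$ of positive integrable random variables, where $Z_j$ has a \emph{label} $(m_j,t_j)\in[1,\infty)\times[0,T]$. For $a\in\bbR^r$, put
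\[
F(a)=E\exp\Big(-\sum_je^{-a_j}Z_j\Big),\qquad\lambda_j(a)=\partial_j\log F(a)=e^{-a_j}\langle Z_j\rangle_a .
\]
Here $\langle\cdot\rangle_a$ and $\Cov_a$ refer to the probability measure tilted by the integrand. Call the list \emph{admissible} if, for every $a$,
\begin{align}
\Cov_a(Z_i,Z_j)&\ge0\qquad\text{for all }i,j,\label{eq:A1}\\
-\log F(a)&\ge\sum_{j=1}^rm_j\,\psi_{t_j}\big(\lambda_j(a)/m_j\big).\label{eq:A2}
\end{align}
For $i\ne j$ we have $\partial_i\lambda_j=e^{-a_i-a_j}\Cov_a(Z_i,Z_j)$. So \eqref{eq:A1} says exactly that $\log F$ is supermodular.

\begin{lemma}\label{lem:ops}
The following operations preserve admissibility:
\begin{enumerate}
\item[(i)] multiplying an entry by a positive constant;
\item[(ii)] listing an entry twice, with the same label both times;
\item[(iii)] replacing two entries labeled $(m,t)$ and $(\tilde m,t)$ by their sum, labeled $(m+\tilde m,t)$.
\end{enumerate}
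\end{lemma}

\begin{proof}
In each case the new entries are nonnegative linear combinations of the old ones. Each new tilt is an old tilt, with the same value of $F$. So \eqref{eq:A1} follows from bilinearity, and it remains to see that the right side of \eqref{eq:A2} does not increase.

In (i) it is unchanged. In (ii), one number $\lambda_j$ is split into two positive parts, and a convex function vanishing at $0$ is superadditive. In (iii), two numbers $\lambda,\tilde\lambda$ are replaced by their sum, and convexity gives
\[
(m+\tilde m)\,\psi_t\Big(\frac{\lambda+\tilde\lambda}{m+\tilde m}\Big)\le m\,\psi_t(\lambda/m)+\tilde m\,\psi_t(\tilde\lambda/\tilde m).\qedhere
\]
\end{proof}

The main step is the addition of a Gaussian weight.

\begin{lemma}\label{lem:noise}
Let $(Z_1,\dots,Z_r)$ be admissible. Let $\bar t\in[t_1,T]$, and suppose that $m_1\ge n(t)$ for all $t\in(t_1,\bar t)$. Replace $Z_1$ by $e^{\sqrt{\bar t-t_1}\,G}Z_1$, where $G$ is an independent standard normal variable, and give it the label $(m_1,\bar t)$. Then the new list is admissible.
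\end{lemma}

\begin{proof}
By subdividing, we may assume that $t_1<\bar t$ and $[t_1,\bar t]\subset[\tau_k,\tau_{k-1}]$ for some $k$. Then $m_1\ge n_k$. For $t\in[t_1,\bar t]$, let $F(t,a)$ and $\lambda_j(t,a)$ belong to the list whose first entry is $e^{\sqrt{t-t_1}\,G}Z_1$. If $\varphi_s$ is the $Normal(0,s)$ density, then
\[
F(t,a)=\int F(t_1,z,a_2,\dots,a_r)\,\varphi_{t-t_1}(a_1-z)\,dz .
\]
The integrand is log-supermodular in $(z,a)$. Marginals of log-supermodular functions are log-supermodular \cite{KR}. So \eqref{eq:A1} holds for every $t$.

To prove \eqref{eq:A2}, fix $a_2,\dots,a_r$ and write $y=a_1$. Put $\chi_1(\lambda)=m_1\psi_t(\lambda/m_1)$, which depends on $t$, and $\chi_j(\lambda)=m_j\psi_{t_j}(\lambda/m_j)$ for $j\ge2$. Define
\[
D(t,y)=-\log F-\sum_j\chi_j(\lambda_j),\qquad \cL=\partial_t-\tfrac12\partial_y^2-\lambda_1\partial_y .
\]
We know that $D(t_1,\cdot)\ge0$, and we must show that $D\ge0$.

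The heat equation gives $\cL\log F=-\lambda_1^2/2$ and $\cL\lambda_j=0$ for every $j$. By \eqref{eq:psi} and $m_1\ge n_k$,
\[
\partial_t\chi_1(\lambda)=\frac{\lambda^2}{2}\Big(\frac{n_k}{m_1}+\frac{\chi_1''}{(\chi_1')^2}\Big)\le\frac{\lambda^2}{2}\Big(1+\frac{\chi_1''}{(\chi_1')^2}\Big).
\]
All the $\chi_j$ are convex. Evaluating $\chi_j$ and its derivatives at $\lambda_j$, we obtain
\begin{equation}\label{eq:LD}
\cL D=\frac{\lambda_1^2}{2}-\partial_t\chi_1+\frac12\sum_j\chi_j''\,(\partial_y\lambda_j)^2
\ \ge\ \frac{\chi_1''}{2}\Big((\partial_y\lambda_1)^2-\frac{\lambda_1^2}{(\chi_1')^2}\Big).
\end{equation}
By \eqref{eq:A1}, $\partial_y\lambda_j\ge0$ for $j\ge2$. Hence
\[
\partial_yD=-\lambda_1-\sum_j\chi_j'\,\partial_y\lambda_j\le-\lambda_1-\chi_1'\,\partial_y\lambda_1 .
\]
Wherever $\partial_yD\ge0$, this gives $-\partial_y\lambda_1\ge\lambda_1/\chi_1'>0$. Together with \eqref{eq:LD}, it shows that
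\begin{equation}\label{eq:key}
\partial_yD\ge0\quad\Longrightarrow\quad\cL D\ge0 .
\end{equation}

We next control $D$ at infinity. Let $F^\infty$ and $\lambda_j^\infty$, $j\ge2$, belong to the list with the first entry removed, with $F^\infty=1$ if $r=1$. The tilted mean of the first entry is nondecreasing in $y$. Therefore
\[
\lambda_1\le e^{-y}\,e^{T/2}EZ_1/F^\infty .
\]
Also $F-F^\infty$ and $\partial_jF-\partial_jF^\infty$, for $j\ge2$, are $O(e^{-y})$ uniformly in $t$. By \eqref{eq:growth}, $D(t,y)$ therefore converges uniformly as $y\to+\infty$, to a limit that does not depend on $t$. This limit is nonnegative because $D(t_1,\cdot)\ge0$. Moreover, $\lambda_j\le\lambda_j^\infty$ for $j\ge2$, so \eqref{eq:growth} gives $D\ge-C(1+e^{-2y})$ for all $y$.

Let $\Pi=e^{5t-3y}$. Then $\partial_y\Pi<0$ and $\cL\Pi=(\frac12+3\lambda_1)\Pi>0$. Suppose that $D+\varepsilon\Pi$ is negative somewhere, for some $\varepsilon>0$. By the preceding paragraph, it attains a negative minimum on $[t_1,\bar t]\times\bbR$, at a point with $t>t_1$. At that point $\cL(D+\varepsilon\Pi)\le0$, so $\cL D<0$. But also $\partial_yD=-\varepsilon\partial_y\Pi>0$, which contradicts \eqref{eq:key}. Letting $\varepsilon\to0$ gives $D\ge0$.
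\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $Z_v=e^{\omega_v}$ at a sink, and
\[
Z_v=e^{\omega_v}\sum_{e:\,v\to w}e^{\mu_e}Z_w
\]
at every other vertex. At the root $o$ we have $\log Z_o=Q_1(Y+\mu)$.

Start with one entry equal to $1$ for each sink, labeled $(1,0)$. This list is admissible, with equality in \eqref{eq:A2}, because $\psi_0(\lambda)=\lambda$. Process the vertices one at a time, each after all its children, as follows.

If $v$ is not a sink, the list contains, for each edge $e:v\to w$, a copy of $Z_w$ labeled $(N_w,t_w+s_w)=(N_w,t_v)$. Multiply these copies by $e^{\mu_e}$ and add them. By Lemma \ref{lem:ops}, this gives an admissible list with one entry for $v$, labeled $(N_v,t_v)$. If $v$ is a sink, such an entry is already present.

The weight $\omega_v$ is independent of the current list. By Condition \ref{cond} and Lemma \ref{lem:noise}, we may multiply the entry for $v$ by $e^{\omega_v}$. The result is $Z_v$, labeled $(N_v,t_v+s_v)$. If $v\ne o$, use Lemma \ref{lem:ops}(ii) to list it once for each edge entering $v$.

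At the end, the list consists of $Z_o$ alone, labeled $(N,T)$. By \eqref{eq:gumbel}, \eqref{eq:tree} and \eqref{eq:A2}, the criterion \eqref{eq:crit} holds with $\chi(\lambda)=N\psi_T(\lambda/N)$. This proves \eqref{eq:disp}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:polymer} and \ref{cor:ultra}]
Consider a network with levels $0,\dots,K$, whose root is at level $0$ and has weight zero. Suppose that the weights at level $k$ have variance $\delta_k$, and that each vertex at level $k-1$ has between $1$ and $b_k$ outgoing edges, all leading to level $k$. Add parallel edges with $\mu_e=-\infty$ until it has exactly $b_k$. At level $k\ge1$ we then have $N_v=n_k$ and $(t_v,t_v+s_v)=(\tau_k,\tau_{k-1})$, so Condition \ref{cond} holds.

For Corollary \ref{cor:polymer}, apply this to the space-time points $(k,x)$ that lie on an allowed path. For Corollary \ref{cor:ultra}(b), apply it to a tree with smaller branching numbers.

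For Corollary \ref{cor:ultra}(a), note that $\sigma^Y_{i,j}\ge T-t$ is an equivalence relation for each $t\in[0,T)$. Take as vertices all the classes that occur, together with the singletons and the whole index set. Under inclusion they form a tree. Let $s_v$ be the length of the interval of those $t$ for which $v$ is a class. The resulting network field has covariance $\sigma^Y$. For $t\in(t_v,t_v+s_v)$ and $i\in v$,
\[
N_v=\#\{j:\sigma^Y_{i,j}\ge T-t\}\ge\#\{j:\sigma^X_{i,j}\ge T-t\}=n(t).
\]
So Theorem \ref{thm:main} applies.
\end{proof}

\section{Variance comparison for the i.i.d.\ case}

For a general nonnegative correlation matrix, \eqref{eq:A1} is not available. We instead prove an inequality of the form \eqref{eq:A2} for Gaussian orthant probabilities, and then pass to positive temperature by an entropy argument.

Write $\Sigma=(\sigma_{i,j})$ for the covariance matrix of $Y$. We may assume that $\Sigma$ is nonsingular, by replacing it with $(1-\varepsilon)\Sigma+\varepsilon\,id_N$ and letting $\varepsilon\to0$.

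Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In this section $h=\varphi/\Phi$. It decreases from $\infty$ to $0$, satisfies $h'=-h\,(y+h)$, and is convex \cite{Sampford}. Define $\psi_\Phi$ by $\psi_\Phi(h(y))=-\log\Phi(y)$. Then $\psi_\Phi'(h(y))=1/(y+h(y))$, and $y+h(y)$ has derivative $\Var(G\mid G\le y)>0$. So $\psi_\Phi$ is increasing and convex, with $\psi_\Phi(0+)=0$.

\begin{lemma}\label{lem:orthant}
Let $F(a)=P(Y\le a)$ and $\lambda_i=\partial_i\log F$. Then $-\log F\ge\sum_i\psi_\Phi(\lambda_i)$ on $\bbR^N$.
\end{lemma}

\begin{proof}
Since $\sigma_{i,j}\ge0$, the function $x\mapsto P(Y_j\le a_j\ \forall j\ne i\mid Y_i=x)$ is nonincreasing. Therefore
\begin{equation}\label{eq:mono}
\lambda_i(a)\le h(a_i),\qquad(\Sigma\lambda(a))_i=-E[Y_i\mid Y\le a]\ge h(a_i),
\end{equation}
where the equality is Gaussian integration by parts. Also $\partial_iF(a)=\varphi(a_i)C_i(a)$, where
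\[
C_i(a)=P(Y_j-\sigma_{i,j}Y_i\le a_j-\sigma_{i,j}a_i\ \ \forall j\ne i).
\]

Let $B$ be a Brownian motion with covariance $\Sigma$, and put $a(s)=(a-B(s))/\sqrt{1-s}$. Then $F(a(s))$ is a bounded martingale converging to $1_{\{B(1)\le a\}}$. Apply It\^o's formula to $x\log x$, as in F\"ollmer's entropy formula (see \cite{Lehec}). With \eqref{eq:mono}, this gives
\begin{align*}
-F(a)\log F(a)&=\frac12\int_0^1E\big[(F\,\lambda^{\top}\Sigma\lambda)(a(s))\big]\frac{ds}{1-s}\\
&\ge\frac12\sum_i\int_0^1E\big[C_i(a(s))\,(\varphi h)(a_i(s))\big]\frac{ds}{1-s}.
\end{align*}
The variable $C_i(a(s))$ has mean $C_i(a)$. It depends only on the processes $B_j-\sigma_{i,j}B_i$, which are independent of $B_i$, so each expectation factorizes. For $N=1$ the display is an equality, and this evaluates the remaining integral:
\[
-F(a)\log F(a)\ge-\sum_iC_i(a)\,\Phi(a_i)\log\Phi(a_i)=F(a)\sum_i\lambda_i\,\frac{\psi_\Phi(h(a_i))}{h(a_i)} .
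\]
Since $\psi_\Phi(\lambda)/\lambda$ is nondecreasing and $\lambda_i\le h(a_i)$, the lemma follows.
\end{proof}

Let $\Psi(y)=P(G+\zeta/\beta\le y)$, and define $\bar\psi$ by $\bar\psi(\Psi'/\Psi)=-\log\Psi$. Apply Lemma \ref{lem:profile} with $K=b_1=1$ and $T=\beta^2$. It shows that $\bar\psi(\lambda)=\psi_T(\lambda/\beta)$ is convex and strictly increasing. Below, $\KL$ denotes relative entropy, and we identify measures with their densities.

\begin{lemma}\label{lem:oned}
Let $C:\bbR\to(0,1]$ be smooth and log-concave, and put $H(v)=\int_{-\infty}^v\varphi C$ and $\ell=H'/H$. Let $p$ be the density of $z-\zeta/\beta$, where $z\in\bbR$. Let $\nu$ be the probability density proportional to $Hp$. Then
\[
E_\nu\psi_\Phi(\ell)+\KL(\nu\,\|\,p)\ge\bar\psi(E_\nu\ell).
\]
\end{lemma}

\begin{proof}
Put $\gamma=h^{-1}\circ\ell$ and $\alpha=-H''/H'$. Since $(\log H')''\le-1$,
\[
\frac1{\ell(v)}=\int_0^\infty\frac{H'(v-x)}{H'(v)}\,dx\le\int_0^\infty e^{\alpha(v)x-x^2/2}\,dx=\frac1{h(\alpha(v))}.
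\]
So $\gamma\le\alpha$, and $h'(\gamma)\gamma'=\ell'=-\ell(\alpha+\ell)\le-\ell(\gamma+\ell)=h'(\gamma)$. Thus $\gamma'\ge1$.

Choose $b\in\bbR$ so that $h_b=h(\cdot+b)$ satisfies $E_\nu h_b=E_\nu\ell$. Since $\gamma(v)-v$ is nondecreasing, there is a point $v_0$ such that
\begin{equation}\label{eq:cross}
\ell\ge h_b\ \text{ on }(-\infty,v_0],\qquad\ell\le h_b\ \text{ on }[v_0,\infty).
\end{equation}
By convexity of $\psi_\Phi$ and \eqref{eq:cross},
\[
\psi_\Phi(\ell)-\psi_\Phi(h_b)\ge\psi_\Phi'(h_b)(\ell-h_b)\ge\psi_\Phi'(h_b(v_0))(\ell-h_b).
\]
The right side has $\nu$-mean zero. Let $\nu_b=\Phi(\cdot+b)\,p/\Psi(z+b)$, which is a probability density. We obtain
\begin{align*}
E_\nu\psi_\Phi(\ell)+\KL(\nu\|p)&\ge-E_\nu\log\Phi(\cdot+b)+\KL(\nu\|p)\\
&=\KL(\nu\|\nu_b)-\log\Psi(z+b)\ \ge\ \bar\psi(E_{\nu_b}h_b),
\end{align*}
because $E_{\nu_b}h_b=(\Psi'/\Psi)(z+b)$. It remains to show that $E_{\nu_b}h_b\ge E_\nu h_b$. We may assume that $\nu\ne\nu_b$.

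Write $p=e^{-W}$, so that $W''(v)=\beta^2e^{\beta(v-z)}$, and put $S=W'-h_b$. The function $S$ is strictly increasing. Integration by parts gives $E_{\nu_b}S=0$ and $E_\nu S=E_\nu(W'-\ell)=0$. Moreover,
\[
\frac{h_b'}{S'}=-\Big(1+\frac{W''}{|h_b'|}\Big)^{-1}
\]
is nondecreasing, because $W''$ increases and $|h_b'|$ decreases. Hence $h_b$ is a convex function of $S$.

By \eqref{eq:cross}, the ratio $\nu/\nu_b$ is first nondecreasing and then nonincreasing. So $\{\nu\ge\nu_b\}$ is an interval with nonempty interior, different from $\bbR$. It cannot be a half-line, since $S$ has the same mean under both densities. Write it as $[v_1,v_2]$, and let $A$ be the affine function of $S$ that agrees with $h_b$ at $v_1$ and $v_2$. Then $(h_b-A)(\nu-\nu_b)\le0$ everywhere. Since $\int A\,(\nu-\nu_b)=0$, integration gives $E_\nu h_b\le E_{\nu_b}h_b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
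Fix $y$. Let $\zeta_1,\dots,\zeta_N$ be independent Gumbel variables, and let $V_i=y-\mu_i-\zeta_i/\beta$, with density $p_i$. With $F$ as in Lemma \ref{lem:orthant},
\[
\bar F(y):=P(Q_\beta(Y+\mu)+\zeta/\beta\le y)=E\exp\Big(-\sum_ie^{\beta(Y_i+\mu_i-y)}\Big)=EF(V).
\]
Consider the probability density $\nu=F\prod_ip_i/\bar F(y)$ on $\bbR^N$. Its $i$th marginal is $\nu_i=H_ip_i/\bar F(y)$, where $H_i(v)=E[F(V)\mid V_i=v]$. We have $H_i(-\infty)=0$ and
\[
\frac{H_i'(v)}{\varphi(v)}=E\exp\Big(-\sum_{j\ne i}e^{\beta(Y_j-\sigma_{i,j}Y_i+\sigma_{i,j}v+\mu_j-y)}\Big).
\]
This function is smooth, takes values in $(0,1]$, and is log-concave by Pr\'ekopa's theorem. So Lemma \ref{lem:oned} applies to $H_i$. With $\ell_i=H_i'/H_i$,
\[
E_\nu[\lambda_i\mid v_i]=\ell_i(v_i),\qquad\frac{\bar F'(y)}{\bar F(y)}=\sum_iE_{\nu_i}\ell_i .
\]

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Combining this with Lemma \ref{lem:orthant}, Jensen's inequality, Lemma \ref{lem:oned} and the convexity of $\bar\psi$, we get
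\begin{align*}
-\log\bar F(y)&=E_\nu[-\log F]+\KL\Big(\nu\,\Big\|\prod_ip_i\Big)
\ge\sum_i\Big(E_{\nu_i}\psi_\Phi(\ell_i)+\KL(\nu_i\|p_i)\Big)\\
&\ge\sum_i\bar\psi(E_{\nu_i}\ell_i)\ge N\bar\psi\Big(\frac{\bar F'(y)}{N\bar F(y)}\Big).
\end{align*}
The distribution function of $Q_\beta(X)+\zeta/\beta$ is $\Psi^N$, and for it the first and last expressions are equal. Thus \eqref{eq:crit} holds with $\chi(\lambda)=N\bar\psi(\lambda/N)$, which proves the theorem.
\end{proof}

\section{Discussions}

The dispersive order gives more than the variance. Let $M^{\rm lat}$ and $Z^{\rm lat}$ be the maximal energy and the partition function of the lattice polymer in Corollary \ref{cor:polymer}. Let $M^{\rm tree}$ and $Z^{\rm tree}$ be those of the $2d$-ary tree of the same depth. Any two quantiles of $M^{\rm lat}$ are at least as far apart as the corresponding quantiles of $M^{\rm tree}$. Hence, for every $r>0$,
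\[
\sup_yP(y\le M^{\rm lat}\le y+r)\le\sup_yP(y\le M^{\rm tree}\le y+r).
\]

For integrable variables, $U\succeq V$ also implies $Ef(U-EU)\ge Ef(V-EV)$ for every convex $f$ \cite[Section 3.B]{SS}. Apply this to \eqref{eq:disp} with $f(x)=e^{q\beta x}$ and $q<1$. The contribution of $\zeta$ is a finite factor common to both sides, so
\[
\log E\big[(Z^{\rm lat})^q\big]-q\,E\log Z^{\rm lat}\ \ge\ \log E\big[(Z^{\rm tree})^q\big]-q\,E\log Z^{\rm tree}.
\]

The proof of Corollary \ref{cor:polymer} uses only the number of moves available at each step. It therefore applies to polymers on any graph of bounded degree, with arbitrary transition probabilities and with variances that depend on time. In each case the bound can be computed from the one-dimensional recursion for $u$ in Section 2.

As $K\to\infty$, the centered maximum on the tree converges in law to $\zeta/\sqrt{2\log(2d)}$ plus an independent random shift \cite{Aidekon}. Variance is lower semicontinuous under weak convergence, so Corollary \ref{cor:polymer} gives
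\[
\liminf_{K\to\infty}\Var M^{\rm lat}\ge\frac{\pi^2}{12\log(2d)} .
\]

The same convergence shows a limitation of the comparison. It is exact over all networks with given branching numbers, at every finite length, but it cannot show that the lattice fluctuations grow with $K$. For $d=1$ and large $K$, the lower bounds of order $\sqrt{\log K}$ of Bates and Chatterjee \cite{BC} are stronger.

\begin{thebibliography}{99}

\bibitem{Aidekon} E. A\"id\'ekon, Convergence in law of the minimum of a branching random walk, \emph{Ann. Probab.} 41 (2013).

\bibitem{BC} E. Bates and S. Chatterjee, Fluctuation lower bounds in planar random growth models, arXiv:1810.03656.

\bibitem{Bramson} M. Bramson, Convergence of solutions of the Kolmogorov equation to travelling waves, \emph{Mem. Amer. Math. Soc.} 44 (1983).

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Comparison and anti-concentration bounds for maxima of Gaussian random vectors, \emph{Probab. Theory Related Fields} 162 (2015).

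\bibitem{CV} F. Comets and V. Vargas, Majorizing multiplicative cascades for directed polymers in random media, \emph{ALEA} 2 (2006).

\bibitem{CD} J. Cook and B. Derrida, Directed polymers in a random medium: $1/d$ expansion and the $n$-tree approximation, \emph{J. Phys. A} 23 (1990).

\bibitem{Derrida} B. Derrida, A generalization of the random energy model which includes correlations between energies, \emph{J. Physique Lett.} 46 (1985).

\bibitem{DS} B. Derrida and H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, \emph{J. Stat. Phys.} 51 (1988).

\bibitem{DEZ} J. Ding, R. Eldan and A. Zhai, On multiple peaks and moderate deviations for the supremum of a Gaussian field, \emph{Ann. Probab.} 43 (2015).

\bibitem{Giessing} A. Giessing, Anti-concentration of suprema of Gaussian processes and Gaussian order statistics, arXiv:2310.12119.

\bibitem{Huang} C.-H. Huang, Nonsymmetric examples for Gaussian correlation inequalities, arXiv preprint (2021).

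\bibitem{Kahane} J.-P. Kahane, Sur le chaos multiplicatif, \emph{Ann. Sci. Math. Qu\'ebec} 9 (1985).

\bibitem{KR} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, \emph{J. Multivariate Anal.} 10 (1980).

\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).

\bibitem{Mulgund} A. Mulgund, Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture, arXiv:2607.14087.

\bibitem{Prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, \emph{Acta Sci. Math. (Szeged)} 34 (1973).

\bibitem{Sampford} M. R. Sampford, Some inequalities on Mill's ratio and related functions, \emph{Ann. Math. Statist.} 24 (1953).

\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.

\bibitem{Slepian} D. Slepian, The one-sided barrier problem for Gaussian noise, \emph{Bell System Tech. J.} 41 (1962).

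\bibitem{Vijaykumar} S. Vijaykumar, A scale-free density bound for Gaussian maxima, arXiv:2605.29066.

\end{thebibliography}

\end{document}
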